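# Outlier Detection on the Disk: Hypocycloids Instead of Rational Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Mishne and Steinerberger proved that on the unit square every interior rational point is eventually a strict local minimum of
$$f_N=\sum_{k\le N}\frac{1}{\sqrt{\lambda_k}}\frac{|\phi_k|}{\|\phi_k\|_{L^\infty}},$$
and they suggested an analogue on the disk. We study the disk with its standard complex Dirichlet eigenbasis, for which $f_N$ is radial. The literal analogue is false: the radius $1/4$ is not a local minimum for any large $N$. On every compact interval of radii in $(0,1)$, the function $f_N$ has order $N^{5/12}$, while its deepest well has depth of exact order $N^{1/6}$. Wells of that depth concentrate precisely at a dense set of algebraic radii, described by closed hypocycloids. The only rational number in this set is $1/4$.

## 1. Introduction

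### 1.1. Introduction.

Let $-\Delta\phi_k=\lambda_k\phi_k$ be the Dirichlet eigenfunctions of a domain. Cheng, Mishne and Steinerberger [2] proposed the extrema of $f_N$ as detectors of special points. On $[0,1]$ (Steinerberger [12]) and on $[0,1]^2$ [2, Theorem 1], each interior rational point is a strict local minimum once $N$ is large. They name the unit disk as a candidate for a similar result [2, §2.1], and we examine how far such an extension can go.

To measure how visible a minimum is, put
$$\operatorname{depth}(f,I)=\max_{r_1\le r_2\le r_3\text{ in }I}\big(\min\{f(r_1),f(r_3)\}-f(r_2)\big).$$
On the square, $f_N(x,y)\sim c\,\sigma(x)\sigma(y)\sqrt N$, where $\sigma(x)$ is the mean of the sequence $|\sin k\pi x|$. This mean is $2/\pi$ for irrational $x$ and smaller for rational $x$. The depth at a rational point is therefore a fixed fraction of $f_N$.

On the disk we use the eigenfunctions $J_{|m|}(j_{|m|,n}r)e^{im\theta}$, where $j_{m,n}$ is the $n$-th positive zero of $J_m$. Then $f_N$ depends only on $r$. Other conventions are treated in §5.2.

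> **Main result.** Away from the center and the boundary, the ratio of depth to $f_N$ is $O(N^{-1/4})$. This order is attained exactly at the resonant radii defined below. The only rational resonant radius is $1/4$, and for large $N$ it is not itself a local minimum.

### 1.2. Number theory on the disk.

Let $0<\rho<1$. A point on a circle of radius $(1-\rho)/2$ rolling inside the unit circle traces the hypocycloid
$$z(\beta)=e^{-i\rho\beta}(\cos\beta+i\rho\sin\beta),$$
which closes up exactly when $\rho$ is rational. As $\beta$ runs from $0$ to $\pi/2$, the modulus $|z|$ falls from $1$ to $\rho$. The curve crosses the circle of radius $r\in(\rho,1)$ at the polar angle
$$\Theta_\rho(r)=\alpha-\rho\beta,\qquad \tan^2\beta=\frac{1-r^2}{r^2-\rho^2},\qquad \tan\alpha=\rho\tan\beta.$$
Here $0<\alpha<\beta<\pi/2$ and $\cos\beta=r\cos\alpha$.

**Definition.** A pair $(r,\rho)$ with $0<\rho<r<1$ is *resonant* if $\rho\in\mathbb Q$ and $\Theta_\rho(r)\in\pi\mathbb Q$. The set of radii occurring in resonant pairs is denoted by $\mathcal H$.

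We know of no earlier result about $f_N$ on the disk. Treating Bessel zeros as lattice points goes back to Kuznetsov and Fedosov [10] and Colin de Verdière [3]. The closest analysis is that of Guo, Müller, Wang and Wang [6], who meet the same pair of Bessel phases when counting eigenvalues of an annulus. Some resonant pairs come from Gutkin's equation $\tan q\alpha=q\tan\alpha$ in billiard theory [7], whose arithmetic was studied by Cyr [4].

### 1.3. Organization.

The theorems are stated in §2, illustrated in §3 and proved in §4. Remarks and open points are collected in §5.

## 2. Four Results

### 2.1. An explicit formula.

Put $\mu=\sqrt{\lambda_N}\sim2\sqrt N$. For integers $0<a<rl$, the symbols $\alpha,\beta,\Theta$ refer to $\rho=a/l$, and
$$c_{a,l}=\frac{l^{3/2}}{(4l^2-1)(l^2-a^2)},\qquad \varphi_{a,l}=\frac\pi2(l-a)+\frac\pi4 .$$

**Theorem 1.** *There are constants $c_1,c_3>0$ and $c_2\in\mathbb R$ such that, uniformly on compact subsets of $(0,1)$,*
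$$f_N(r)=\mu^{5/6}A(r)+\mu^{1/3}\Big(c_2r^{1/3}\sqrt{1-r^2}+R_\mu(r)+o(1)\Big),$$
*where*
$$A(r)=c_1r^{5/6}\int_0^1\frac{v^{1/3}\sqrt{1-r^2v^2}}{(1-v^2)^{1/4}}\,dv,$$
$$R_\mu(r)=-c_3\sqrt{1-r^2}\sum_{l\ge1}\ \sum_{0<a<rl}\frac{c_{a,l}}{\mu^{1/3}}\sum_{1\le m\le\mu\cos\beta}\frac{\cos(2lm\Theta-\varphi_{a,l})}{m^{2/3}} .$$

On compact sets $\sum_a c_{a,l}=O(l^{-3/2})$, so $R_\mu$ is uniformly bounded there.

### 2.2. The resonant radii.

**Theorem 2.** *The set $\mathcal H$ is dense in $(0,1)$ and consists of algebraic numbers. For each $d$, only finitely many resonant pairs have $r$ of degree at most $d$. The resonant pairs with $r^2\in\mathbb Q$ are exactly*
$$\left(\tfrac14,\tfrac15\right),\qquad\left(\tfrac{\sqrt6}{9},\tfrac14\right),\qquad\left(\tfrac1{\sqrt3},\tfrac13\right).$$

### 2.3. The deepest wells.

**Theorem 3.** *Let $0<r<1$.*

1. *If $r\in\mathcal H$, there are $c,C>0$ such that, for all large $N$,*
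$$\operatorname{depth}\big(f_N,[r-CN^{-1/2},r+CN^{-1/2}]\big)\ge cN^{1/6}.$$
2. *If $r\notin\mathcal H$ and $\varepsilon>0$, there is $\delta>0$ such that, for all large $N$,*
$$\operatorname{depth}(f_N,[r-\delta,r+\delta])\le\varepsilon N^{1/6}.$$
3. *On every compact interval $I\subset(0,1)$ of positive length, $f_N\asymp N^{5/12}$ and $\operatorname{depth}(f_N,I)\asymp N^{1/6}$ as $N\to\infty$.*

In particular, $f_N$ has a local minimum within $O(N^{-1/2})$ of each resonant radius. In this sense $\mathcal H$ replaces $\mathbb Q$.

### 2.4. A rational radius that is not a minimum.

**Theorem 4.** *There is $c>0$ such that both one-sided derivatives of $f_N$ at $r=1/4$ equal $(c+o(1))N^{2/3}$. Hence $1/4$ is a local extremum for only finitely many $N$.*

## 3. Examples

The three pairs in Theorem 2 have the following data.

| $r$ | $\rho$ | $\tan^2\alpha$ | $\Theta$ |
|---|---|---|---|
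| $1/4$ | $1/5$ | $5/3$ | $\pi/5$ |
| $\sqrt6/9$ | $1/4$ | $5$ | $\pi/4$ |
| $1/\sqrt3$ | $1/3$ | $1/3$ | $\pi/18$ |

In the first two rows $\rho=1/q$, and the multiple-angle formula gives $\tan q\alpha=q\tan\alpha=\tan\beta$. Thus $q\Theta\in\pi\mathbb Z$. In the last row $(\alpha,\beta)=(\pi/6,\pi/3)$. Geometrically, $1/4$ is the radius at which the five-pointed star hypocycloid crosses itself.

## 4. Proofs

### 4.1. Preliminaries.

The radius $r$ lies in a compact interval $I\subset(0,1)$, on which implied constants may depend. We write $e(t)=e^{2\pi it}$ and $\|t\|=\operatorname{dist}(t,\mathbb Z)$. Put
$$G(x)=\sqrt{x^2-1}-\arccos(1/x),\qquad\text{so that}\qquad G'(x)=\sqrt{x^2-1}/x .$$
The function $\rho G(x)-G(rx)$ has its critical point at $x=1/\cos\beta$, with critical value $\Theta_\rho(r)$. Hence
$$\partial_r\Theta=-\sin\alpha/\cos\beta,\qquad \partial_\rho\Theta=\tan\beta-\beta. \tag{1}$$

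We use the following standard consequences of Olver's uniform expansions [11], valid for large $m$.

**(B1)** For $x\ge1+m^{-2/3}$ and $\eta=\frac1{mG(x)}+\frac1m$,
$$J_m(mx)=\sqrt{\tfrac2{\pi m}}\,(x^2-1)^{-1/4}\big(\cos(mG(x)-\tfrac\pi4)+O(\eta)\big),$$
$$J_m'(mx)=-\sqrt{\tfrac2{\pi m}}\,x^{-1}(x^2-1)^{1/4}\big(\sin(mG(x)-\tfrac\pi4)+O(\eta)\big).$$

**(B2)** Let $z=m+ym^{1/3}>0$. Then $m^{1/3}J_m(z)\to\Lambda(y):=2^{1/3}\mathrm{Ai}(-2^{1/3}y)$ locally uniformly in $y$. For $y\le1$,
$$m^{1/3}|J_m(z)|+m^{2/3}|J_m'(z)|\lesssim e^{-c|y|}.$$

**(B3)** Define $x_n$ by $mG(x_n)=\pi(n-\frac14)$. Then $j_{m,n}=mx_n+O(m^{1/3}n^{-4/3}+m^{-1})$.

**(B4)** The maximum of $|J_m|$ is attained before $j_{m,1}$ and equals $bm^{-1/3}(1+O(m^{-2/3}))$, where $b=\max\Lambda$.

We also use three classical estimates for a sum $\sum g(n)e(h(n))$ over an interval of length at most $D$, where $D\ge1$. Assume that the supremum and total variation of $g$ are $O(g_0)$. See [5, Theorems 2.1, 2.2] and [8, Lemma 5.5.3].

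**(E1)** If $h'$ is monotone and $\|h'\|\ge\delta$, the sum is $O(g_0/\delta)$.

**(E2)** If $h''\asymp\omega$, the sum is $O\big(g_0(D\omega^{1/2}+\omega^{-1/2})\big)$.

**(E3)** If also $h'''=O(\omega/D)$ and $h''''=O(\omega/D^2)$, the sum equals
$$\sum_{a\in\mathbb Z:\ h'(n_a)=a}\frac{g(n_a)\,e(h(n_a)-an_a+\frac18)}{\sqrt{h''(n_a)}}+O\big(g_0(\omega^{-1/2}+\log(2+D\omega))\big).$$

### 4.2. Proof of Theorem 1.

We first sum over $n$ for a single $m$. For $X\ge1$ and $x>1/r$, set
$$S_m(r,X)=\sum_{j_{m,n}\le mX}\frac{|J_m(rj_{m,n})|}{j_{m,n}},\qquad w(x)=\frac1{x(r^2x^2-1)^{1/4}},\qquad \rho(x)=\sqrt{\frac{r^2x^2-1}{x^2-1}} .$$
The function $\rho(x)$ increases from $0$ to $r$. Let
$$\Omega(r,X)=\frac1\pi\Big(\frac2\pi\Big)^{3/2}\int_{1/r}^Xw\,G'\,dx,$$
with $\Omega=0$ when $rX\le1$. This function is bounded. Given $Y\ge1$, put
$$\xi=\frac{1+Ym^{-2/3}}r,\qquad T_l=\sum_{\xi<x_n\le X}w(x_n)e^{2ilmG(rx_n)} .$$

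**Lemma 1.** *There is an absolute constant $\kappa$ such that, for fixed $Y$ and $m\to\infty$, uniformly in $r\in I$ and $X\ge\xi$,*
$$mS_m=\sqrt m\,\Omega+\kappa\sqrt{1-r^2}-\frac{4\sqrt2}{\pi^{3/2}\sqrt m}\operatorname{Re}\sum_{l\ge1}\frac{i^lT_l}{4l^2-1}+O(Y^{-3/4})+o(1).$$

*Proof.* First consider the zeros $j_{m,n}\le m\xi$, and write $rj_{m,n}=m+y_nm^{1/3}$. There are $O(m)$ of them, and by (B2) those with $y_n<-m^{1/3}$ are negligible. For the others, $j_{m,n}\sim m/r$, and (B3) gives
$$y_{n+1}-y_n\sim\pi rm^{-1/3}/\sqrt{1-r^2}.$$
By (B2) they form a Riemann sum. Substituting $rx=1+ym^{-2/3}$ in $\Omega$ as well, we obtain
$$mS_m(r,\xi)-\sqrt m\,\Omega(r,\xi)=\frac{\sqrt{1-r^2}}\pi\left(\int_{-\infty}^Y|\Lambda|\,dy-\Big(\frac2\pi\Big)^{3/2}\int_0^Y\frac{dy}{(2y)^{1/4}}\right)+o(1). \tag{2}$$
Each term on the left is $O_Y(1)$. For $y\ge1$,
$$\Lambda(y)=\sqrt{2/\pi}\,(2y)^{-1/4}\cos\big(\tfrac13(2y)^{3/2}-\tfrac\pi4\big)+O(y^{-7/4}).$$
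Since $|\cos|$ has mean $2/\pi$, integration by parts shows that the bracket in (2) is $\pi\kappa+O(Y^{-3/4})$ for some constant $\kappa$.

The remaining zeros have $n\gtrsim m$, so $j_{m,n}=mx_n+O(1/m)$. By (B1), each contributes
$$\sqrt{\tfrac2\pi}\,m^{-3/2}w(x_n)\Big(\big|\cos(mG(rx_n)-\tfrac\pi4)\big|+O\big(\tfrac1{mG(rx_n)}+\tfrac1m\big)\Big)$$
to $S_m$. Changing the range to $\xi<x_n\le X$ affects $O(1)$ terms of size $O(m^{-4/3})$. By monotonicity, and since $G(1+t)\asymp t^{3/2}$ for small $t$,
$$\sum w(x_n)=\frac m\pi\int_\xi^XwG'\,dx+O(m^{1/6}),$$
$$\sum w(x_n)\Big(\frac1{mG(rx_n)}+\frac1m\Big)\lesssim m^{1/6}+m^{1/2}Y^{-3/4}.$$
The lemma follows on inserting the Fourier series
$$\big|\cos(\Phi-\tfrac\pi4)\big|=\frac2\pi-\frac4\pi\operatorname{Re}\sum_{l\ge1}\frac{i^le^{2il\Phi}}{4l^2-1}. \tag{3}$$
∎

**Lemma 2.** *(a) Uniformly in all parameters, $|T_l|\lesssim\sqrt{lm}\,\log(2X)$.*

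*(b) Fix $l$, $Y$, $r_0\in I$ and $X_0>1/r_0$, and assume that $\rho(X_0)$ is irrational for $r=r_0$. As $m\to\infty$ and $(r,X)\to(r_0,X_0)$,*
$$\frac{i^lT_l}{\sqrt m}=\sqrt{\frac{1-r^2}{\pi l}}\sum_{0<a\le l\rho(X)}\frac{e^{i(\varphi_{a,l}-2lm\Theta)}}{1-a^2/l^2}+O(Y^{-3/4})+o(1),$$
*where the implied constant may depend on $l,r_0,X_0$ but not on $Y$.*

*Proof.* Regard $n$ as a real variable and put $h(n)=lmG(rx_n)/\pi$. With $x=x_n$,
$$h'=l\rho(x),\qquad h''=\frac lm\cdot\frac{\pi(1-r^2)x^2}{(x^2-1)^2\sqrt{r^2x^2-1}}. \tag{4}$$
Split the range into dyadic blocks $\Delta<rx-1\le2\Delta$, starting at $\Delta=Ym^{-2/3}$. Each block has length $O(m\Delta)$ in $n$.

If $\Delta>1$, then $w\asymp\Delta^{-3/2}$ and $h''\asymp l/(m\Delta^3)$. By (E2) the block contributes $O(\sqrt{lm})$. There are $O(\log2X)$ such blocks.

If $\Delta\le1$, then $w\asymp\Delta^{-1/4}$, $h'\asymp l\Delta^{1/2}$ and $h''\asymp l/(m\Delta^{1/2})$. When $h'\le1/2$ throughout the block, (E1) gives $O(\Delta^{-3/4})$. Otherwise $l\Delta^{1/2}\gtrsim1$, and (E2) gives
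$$O\big(\sqrt{lm\Delta}+\sqrt{m/l}\big)=O\big(\sqrt{lm\Delta}\big).$$
Summing these geometric series proves (a).

For (b), choose a smooth cutoff $\chi$, compactly supported in $(1/r_0,X_0)$ and equal to $1$ on an interval $[x_-,x_+]$. Take this interval so large that $l\rho(x_-)<1/2$ and $l\rho([x_+,X_0])$ contains no integer. These properties persist near $(r_0,X_0)$. By (E1), the sum weighted by $1-\chi$ is $O(1)$ to the right of $x_+$. By (E1) on dyadic blocks, it is $O(m^{1/2}Y^{-3/4})$ to the left of $x_-$.

Poisson summation turns the rest into $\sum_a\int\chi w\,e(h(n)-an)\,dn$. After the substitution $n=\frac14+mu$, these are oscillatory integrals with large parameter $m$. For $a\notin(0,l\rho(X)]$ we have $|h'-a|\gtrsim1+|a|$ on the support, and two integrations by parts bound their total by $O(1/m)$.

Every other $a$ has one stationary point, at $x=1/\cos\beta$. There $\chi=1$ and
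$$2\pi(h(n)-an)=-2lm\Theta-\frac{\pi a}2,\qquad \frac w{\sqrt{h''}}=\sqrt{\frac{m(1-r^2)}{\pi l}}\,\frac1{1-a^2/l^2}. \tag{5}$$
Stationary phase gives (b). ∎

*Proof of Theorem 1.* Define $\varepsilon_m(r,X)$ by
$$mS_m=\sqrt m\,\Omega+\mathbf 1_{rX>1}\sqrt{1-r^2}\Big(\kappa-\frac{4\sqrt2}{\pi^2}\sum_{l\ge1}\sum_{0<a\le l\rho(X)}c_{a,l}\cos(2lm\Theta-\varphi_{a,l})\Big)+\varepsilon_m. \tag{6}$$
Lemmas 1 and 2(a) with $Y=1$ give $|\varepsilon_m|\lesssim\log(2X)$ for $X\ge\xi$. The bound also holds for $X<\xi$, because $S_m$ and $\Omega$ increase with $X$.

Next fix $r_0$. We claim that for all but countably many $X_0>1$,
$$\varepsilon_m(r,X)\to0\qquad\text{as }m\to\infty,\ (r,X)\to(r_0,X_0). \tag{7}$$
If $r_0X_0<1$, this follows from (B2). If $r_0X_0>1$ and $\rho(X_0)$ is irrational, apply Lemma 2(b) for $l\le L_0$ and Lemma 2(a) for $l>L_0$. This gives
$$\limsup|\varepsilon_m|\le O(L_0^{-1/2})+O_{L_0}(Y^{-3/4}).$$
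Letting $Y\to\infty$ and then $L_0\to\infty$ proves (7).

By Siegel's theorem [14, §15.28], the eigenvalues have multiplicity at most two. So $f_N$ differs by at most one term from the sum over $j_{|m|,n}\le\mu$. Each fixed $m$ contributes $O(1)$, since its terms are $O(n^{-3/2})$. By (B4) and (6), for a fixed large $m_0$,
$$f_N(r)=\frac2b\sum_{m_0\le m\le\mu}m^{1/3}S_m(r,\mu/m)+O(\mu^{1/6}).$$
We insert (6) and treat its terms in turn.

The sequence $m^{-1/6}\Omega(r,\mu/m)$ is decreasing. Up to $O(1)$, its sum is
$$\mu^{5/6}\int_0^1s^{-1/6}\Omega(r,1/s)\,ds=\frac{6\mu^{5/6}}{5\pi}\Big(\frac2\pi\Big)^{3/2}\int_0^r\frac{u^{1/3}\sqrt{1-u^2}}{(r^2-u^2)^{1/4}}\,du,$$
which gives $A(r)$. The term $\kappa$ gives $c_2=6\kappa/b$. The condition $a\le l\rho(\mu/m)$ means that $a<rl$ and $m\le\mu\cos\beta$. Hence the cosines give $R_\mu$, with $c_3=8\sqrt2/(\pi^2b)$.

Finally, along any sequence with $\mu\to\infty$ and $r\to r_0$,
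$$\mu^{-1/3}\sum_m m^{-2/3}|\varepsilon_m(r,\mu/m)|\to0 .$$
Indeed, write the sum as an integral over $s\in(0,1)$ with $m=\lceil s\mu\rceil$. The integrand is $O(s^{-2/3}\log(2/s))$ and tends to zero almost everywhere by (7). Compactness of $I$ makes the convergence uniform in $r$. ∎

### 4.3. Proof of Theorem 2.

By (1), $\Theta_\rho$ is strictly monotone on $(\rho,1)$ for each rational $\rho$. Hence $\mathcal H$ is dense.

Let $(r,p/q)$ be resonant with $\gcd(p,q)=1$, and put $U=e^{2i\alpha}$, $V=e^{2i\beta}$. Then $U^qV^{-p}$ is a root of unity. The relation $q\tan\alpha=p\tan\beta$ reads
$$(q-p)(UV-1)=(q+p)(V-U),\qquad\text{or}\qquad V=\frac{(q+p)U-(q-p)}{(q+p)-(q-p)U}. \tag{8}$$
Substituting (8) into a relation $U^{qk}=V^{pk}$ gives an equation for $U$ over $\mathbb Q$. It is nontrivial because it fails at $U=0$. So $U$, $V$ and $r=\cos\beta/\cos\alpha$ are algebraic.

*Finiteness.* If $r$ has degree at most $d$, then $U$ and $V$ lie in $\mathbb K=\mathbb Q(i\tan\beta)$, which has degree at most $2d$. Choose integers with $up+vq=1$ and put $\gamma=U^uV^v$. Up to roots of unity in $\mathbb K$, we have $U=\gamma^p$ and $V=\gamma^q$.

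Let $\operatorname{ht}$ be the logarithmic Weil height [1, Ch. 1]. The second identity in (8) gives $\operatorname{ht}(V)\le\operatorname{ht}(U)+\log2q$. Squaring the first gives
$$(q-p)^2\big(UV+(UV)^{-1}-2\big)=(q+p)^2\big(V/U+U/V-2\big).$$
Since $\operatorname{ht}(z+z^{-1}-2)=2\operatorname{ht}(z)+O(1)$, we get $\operatorname{ht}(UV)\le\operatorname{ht}(V/U)+O(\log q)$. The two height inequalities bound $(q-p)\operatorname{ht}(\gamma)$ and $2p\operatorname{ht}(\gamma)$ respectively. Therefore
$$q\operatorname{ht}(\gamma)=O(\log q).$$
By Northcott's theorem, either $\operatorname{ht}(\gamma)=0$ or $q=O_d(1)$. In both cases $U$ and $V$ have bounded height and degree, so there are finitely many of them. They determine $(r,\rho)$.

*The case $r^2\in\mathbb Q$.* Now $\mathbb K$ is imaginary quadratic. If $\gamma$ is a root of unity, then so are $U$ and $V$. The inequalities $0<2\alpha<2\beta<\pi$ then force $(\alpha,\beta)=(\pi/6,\pi/3)$, which is the third pair.

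Otherwise $\gamma$ is not a unit. Since $\gamma\bar\gamma=1$, we can write $(\gamma)=\mathfrak a/\bar{\mathfrak a}$ with $\mathfrak a,\bar{\mathfrak a}$ coprime integral ideals of norm $n\ge2$. Only split primes divide $\mathfrak a$. Taking valuations of $U+U^{-1}+2$ and $V+V^{-1}+2$ gives
$$4\cos^2\alpha=x/n^p,\qquad 4\cos^2\beta=y/n^q,$$
where $x,y$ are positive integers coprime to $n$. The relation $q^2\tan^2\alpha=p^2\tan^2\beta$ becomes
$$yZ=4p^2n^qx,\qquad Z:=4q^2n^p-(q^2-p^2)x. \tag{9}$$
Thus $Z$ is a positive multiple of $n^q$. With $k=q-p$, it follows that
$$n^k<4(k+p)^2. \tag{10}$$
For each prime $\mathfrak p\mid\mathfrak a$, the first identity in (8) gives $v_{\mathfrak p}(k)=v_{\mathfrak p}(q+p)+p\,v_{\mathfrak p}(\gamma)$. Hence $n^p\mid k$. If $n$ is even, then $q+p$ is even too, and $2n^p\mid k$.

If $p\ge2$, these divisibilities give $k\ge4p$. Then (10) gives $2^k<25k^2/4$, so $k\le8$. This leaves $(p,q)=(2,10)$, contradicting coprimality. Hence $p=1$, and (10) leaves three cases.

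- $(n,q)=(3,4)$. Here $81\mid Z=192-15x$, so $x=2$, $y=4$ and $r^2=2/27$.
- $(n,q)=(2,5)$. By (9), $128\mid Z=200-24x$, so $x=y=3$ and $r^2=1/16$.
- $(n,q)=(2,9)$. By (9), $2048\mid Z$, which contradicts $0<Z<648$.

The three pairs found are resonant by §3. ∎

### 4.4. Proof of Theorem 3.

The function $r^{5/6}$ is increasing with negative second derivative, and $\sqrt{1-r^2v^2}$ is decreasing and concave. Both are positive, so $A''<0$. For large $\mu$, the first two terms in Theorem 1 therefore have a concave sum on $I$. A concave function has depth zero, so
$$\operatorname{depth}(f_N,I)\le2\mu^{1/3}\big(\sup_I|R_\mu|+o(1)\big). \tag{11}$$

Let $\mu\to\infty$ and $r\to r_0$. By dominated convergence we may take the limit of $R_\mu(r)$ one pair $(a,l)$ at a time. A term with $a/l>r_0$ is eventually absent. A term with $a/l=r_0$ tends to zero because $\cos\beta\to0$. If $a/l<r_0$ and $l\Theta_{a/l}(r_0)\notin\pi\mathbb Z$, the sum over $m$ is bounded by Dirichlet's test, so this term also tends to zero. Thus $R_\mu(r)\to0$ when $r_0\notin\mathcal H$, and (11) gives assertion 2.

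Now let $r\in\mathcal H$. By (1), the surviving terms of $R_\mu(r+t/\mu)$ are Riemann sums in $v=m/(\mu\cos\beta)$. We obtain
$$R_\mu(r+t/\mu)\to P(t)=\int_0^1v^{-2/3}Q(tv)\,dv,$$
where
$$Q(t)=-c_3\sqrt{1-r^2}\sum_{\substack{0<a<rl\\ l\Theta\in\pi\mathbb Z}}c_{a,l}(\cos\beta)^{1/3}\cos(2lt\sin\alpha+\varphi_{a,l}).$$
The smooth terms in Theorem 1 vary by $O(\mu^{-1/6})$ on this scale. Hence
$$\mu^{-1/3}\big(f_N(r+t/\mu)-f_N(r)\big)\to P(t)-P(0). \tag{12}$$

We must rule out cancellation between different hypocycloids. By Theorem 2, only finitely many $\rho_1,\dots,\rho_s$ form a resonant pair with $r$. For each $i$, the admissible $l$ are the multiples of some $l_i$, so the frequencies are the multiples of $\nu_i=2l_i\sin\alpha_i$.

Let $\nu$ be a common multiple of those $4\nu_i$ that are commensurable with $\nu_1$. In every term of frequency $\nu$, both $a$ and $l$ are divisible by $4$. All these terms have phase $\pi/4$ modulo $2\pi$ and coefficients of the same sign. So $Q\not\equiv0$.

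Since $Q$ is almost periodic with mean zero, $\liminf Q<0<\limsup Q$ as $t\to+\infty$. The Riemann–Lebesgue lemma gives $P(t)\to0$, and
$$tP'(t)=Q(t)-\tfrac13P(t)\qquad(t>0).$$
Hence there are $t_1<t_3$ with $P'(t_1)<0<P'(t_3)$. Some $t_2$ between them satisfies $P(t_2)<\min\{P(t_1),P(t_3)\}$, and (12) proves assertion 1.

Assertion 3 follows from Theorem 1, from (11), and from assertion 1 together with the density of $\mathcal H$. ∎

### 4.5. Proof of Theorem 4.

In this subsection $r=1/4$. Differentiating (3) costs a factor $l$, so we need to control near-resonances. The next lemma uses the determinant method for rational points near curves, in the spirit of Huxley [9].

**Lemma 3.** *The series $\sum(a/l)\,l^{-3/2}$, taken over $0<a<rl$ with $\|l\Theta/\pi\|\le l^{-1.4}$, converges.*

*Proof.* Each such pair gives a rational point $(a/l,a'/l)$ within $l^{-2.4}$ of the arc
$$\Gamma=\{(\rho,\Theta_\rho(r)/\pi):0<\rho<r\}.$$
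Since $\sum k^{-3/2}<\infty$, we may assume $\gcd(a,a',l)=1$, so that the points are distinct. By (1),
$$\partial_\rho\Theta\asymp(r-\rho)^{-1/2},\qquad \partial^2_\rho\Theta\asymp\rho(r-\rho)^{-3/2}.$$
Thus $\Gamma$ is convex, has finite length, and has curvature $\asymp\rho$.

Consider $L\le l<2L$ with $L$ large. The points with $a/l<L^{-0.3}$ satisfy $\sum a/l\lesssim L^{1.4}$. It suffices to show that there are $O(L^{1.45})$ others.

Cut the rest of $\Gamma$ into $O(L)$ pieces of length about $c/L$, with $c$ small. Three points belonging to one piece span a triangle of area less than $1/(16L^3)$. A nonzero area would be at least $1/(2l_1l_2l_3)$, so the points are collinear.

Suppose a piece carries at least $K\ge3$ points, and let $v\in\mathbb Z^2$ be a primitive vector along their line. The points are $\gtrsim|v|/L^2$ apart. Since the curvature is $\gtrsim L^{-0.3}$, they lie on at most two segments of length $O(L^{-1.05})$. Hence $|v|\lesssim L^{0.95}/K$.

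By the mean value theorem, the piece has a tangent making an angle $O(L^{-0.4}/(K|v|))$ with $v$. The tangent turns by $\gtrsim L^{-1.3}$ along each piece. So a given $v$ arises from $O(1+L^{0.9}/(K|v|))$ such pieces. Summing over $v$, we find that $O(L^{1.9}/K^2)$ pieces carry at least $K$ points. The total number of points is therefore
$$\lesssim L+\sum_{K\ge3}\min(L,L^{1.9}/K^2)\lesssim L^{1.45}.$$
∎

*Proof of Theorem 4.* A one-sided derivative of $|J_m(rj)|/j$ is $\pm J_m'(rj)$, where the sign is that of $J_m(rj)$ unless this value vanishes. Let $D_m$ be the sum of these derivatives over $j=j_{m,n}\le\mu$.

Since $|J_m'(z)|\lesssim z^{-1/2}$ and $j_{m,n}\gtrsim n$, we have $D_m=O(\mu^{1/2})$. By (B4), the derivative of $f_N$ is
$$\frac2b\sum_{\mu^{0.62}<m\le\mu}m^{1/3}D_m+o(\mu^{4/3}). \tag{13}$$
Errors in $D_m$ that are uniformly $o(1)$ can therefore be ignored.

*Step 1: trigonometric polynomials.* Put $X=\mu/m$ and $\Delta_0=\mu^{-0.401}$, so that $\Delta_0\ge m^{-2/3}$. By (B1)–(B3), the terms with $rx_n-1\le\Delta_0$ contribute
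$$O(m^{-1/3}+m^{1/2}\Delta_0^{5/4})=o(1)$$
to $D_m$. Replacing the cutoff $j_{m,n}\le\mu$ by $x_n\le X$ costs $O(m^{-1/2})$.

Split the remaining range into blocks $\Delta<rx_n-1\le2\Delta$ with $\Delta=2^k\Delta_0$. Attach to each block the number
$$L=\mu^{0.51}\min(1,\Delta)^{5/4}.$$
It does not depend on $m$, it tends to infinity uniformly over the blocks, and the error $\eta$ in (B1) is $O(1/L)$ on the block.

Let $\psi$ be the derivative of $|\cos(\Phi-\pi/4)|$, and let $W(x)=(r^2x^2-1)^{1/4}/(rx)$. By (B1), each term has the form
$$\sqrt{\tfrac2{\pi m}}\,W(x_n)\Big(\psi\big(mG(rx_n)+O(1/L)\big)+O(1/L)\Big).$$
This includes the terms with $J_m(rj)=0$.

A periodic function of variation $O(1)$ has trigonometric majorants and minorants of degree at most $L$ within $L^1$-distance $O(1/L)$ [13]. Apply this to the upper and lower envelopes of $\psi(\Phi+O(1/L))+O(1/L)$. The bracket above then lies between two polynomials
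$$\sum_{|l|\le L}\psi_l^\pm e^{2ilmG(rx_n)},\qquad \psi^\pm_l=\widehat\psi(l)+O(1/L),$$
whose coefficients do not depend on $m$. Here $\widehat\psi(0)=0$ and $\widehat\psi(l)=O(1/|l|)$. We show that both choices give the same asymptotics in (13). Fix a large $L_0$.

*Step 2: the modes $|l|\le L_0$.* On each of the $O(\log\mu)$ blocks,
$$m^{-1/2}\sum W(x_n)\lesssim\mu^{-0.01}L.$$
So for $|l|\le L_0$ we may replace $\psi^\pm_l$ by $\widehat\psi(l)$, which removes $l=0$.

For $1\le l\le L_0$, repeat the proof of Lemma 2(b) with $W$ in place of $w$. The left end now contributes $O(\Delta_0^{-1/4})=o(\sqrt m)$, and each stationary term gains the factor $W/w=\tan\alpha/r$. By (E2) the whole sum is $O(\sqrt{lm}\,X)$. Dominated convergence in $s=m/\mu$ therefore applies, with majorant $Cs^{-2/3}$. Up to $o(\mu^{4/3})$, these modes and their conjugates contribute
$$c_3\sqrt{1-r^2}\sum_{l\le L_0}\sum_{0<a<rl}c_{a,l}\frac{2l\tan\alpha}r\sum_{m\le\mu\cos\beta}m^{1/3}\sin(\varphi_{a,l}-2lm\Theta)$$
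to (13).

The inner sum is $O_{a,l}(\mu^{1/3})$ unless $l\Theta\in\pi\mathbb Z$. By Theorem 2 and §3, this happens exactly for $(a,l)=(k,5k)$, and then $\varphi_{a,l}\equiv\pi/4 \pmod{2\pi}$. For an absolute $c'>0$, the contribution is thus
$$\mu^{4/3}\Big(c'\sum_{k\le L_0/5}\frac{\sqrt k}{100k^2-1}+o(1)\Big). \tag{14}$$

*Step 3: the modes $L_0<l\le L$ and their conjugates.* By (4), estimate (E3) applies on each block with $D\asymp m\Delta$. After division by $\sqrt m$, its error is
$$O\big(l^{-1/2}\max(\Delta^{1/2},\Delta)+m^{-1/2}\log\mu\big).$$
Sum this over the blocks, over $l$ with weight $1/l$, and over $m$ with weight $m^{1/3}$. The total is $O(\mu^{4/3}L_0^{-1/2})+o(\mu^{4/3})$.

The stationary point $x=1/\cos\beta$ of a pair $(a,l)$ does not depend on $m$. Hence neither does its block, nor its coefficient $\psi_l^\pm$. Use (5), the bound $\tan\alpha\le(a/l)/\cos\beta$, and $\cos^2\beta\asymp r-a/l$. Summation over $m$ bounds the contribution of the pair by a constant times
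$$l^{-3/2}\min\left(\frac al\,\mu^{4/3},\ \frac{\mu^{1/3}(r-a/l)^{-1/3}}{\|l\Theta/\pi\|}\right).$$
Since $r=1/4$, we have $\sum_a(r-a/l)^{-1/3}\lesssim l$. The pairs with $\|l\Theta/\pi\|>l^{-1.4}$ therefore contribute
$$\lesssim\mu^{1/3}\sum_{l\le\mu^{0.51}}l^{0.9}=o(\mu^{4/3}).$$
The other pairs contribute at most a constant times $\mu^{4/3}$ times the tail $l>L_0$ of the series in Lemma 3.

Let $\mu\to\infty$ and then $L_0\to\infty$. Only (14) survives, and $\mu^{4/3}\sim(4N)^{2/3}$. ∎

## 5. Concluding Comments and Remarks

### 5.1. Heuristics.

Fix $m$ and increase $n$ by one. The phase of the eigenfunction at radius $r$ advances by about $\pi\rho(x_n)$, and $\rho(x_n)$ drifts from $0$ to $r$. Whenever it passes a rational number, the sum briefly resembles the sum on $[0,1]$ at a rational point. These episodes add up coherently over $m$ exactly when $\Theta_\rho(r)\in\pi\mathbb Q$.

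### 5.2. Multiplicity of eigenvalues.

In [2, §5.3] it is proposed to average over rotations of each eigenspace. This multiplies our terms with $m\ne0$ by $2/\pi$. Using the real basis $\cos m\theta,\sin m\theta$ and restricting to the ray $\theta=0$ multiplies them by $1/2$. The terms with $m=0$ contribute $O(1)$ to $f_N$ and $O(\mu^{1/2})$ to its derivative. So Theorems 1, 3 and 4 hold in both settings, up to a constant factor. In particular, for the real basis the point $(1/4,0)\in\mathbb Q^2$ is not a local minimum for large $N$.

### 5.3. The other rational radii.

Rational radii correspond to the endpoint $\rho=r$ of the drift in §5.1. A formal computation, which we have not made rigorous, suggests that they carry oscillations of order $N^{1/12}$. For rational $r\ne1/4$ we have proved only that wells near $r$ are shallow in the sense of Theorem 3(2). Whether such a radius can be an exact local minimum for all large $N$ remains open.

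## References

[1] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*, Cambridge University Press, 2006.

[2] X. Cheng, G. Mishne and S. Steinerberger, The geometry of nodal sets and outlier detection, arXiv:1706.01362.

[3] Y. Colin de Verdière, On the remainder in the Weyl formula for the Euclidean disk, arXiv:1104.2233.

[4] V. Cyr, A number theoretic question arising in the geometry of plane curves and in billiard dynamics, arXiv:1103.5072.

[5] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.

[6] J. Guo, W. Müller, W. Wang and Z. Wang, The Weyl formula for planar annuli, arXiv:1907.03669.

[7] E. Gutkin, Capillary floating and the billiard ball problem, *J. Math. Fluid Mech.* 14 (2012).

[8] M. N. Huxley, *Area, Lattice Points and Exponential Sums*, Oxford University Press, 1996.

[9] M. N. Huxley, The rational points close to a curve, *Ann. Scuola Norm. Sup. Pisa* 21 (1994).

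[10] N. V. Kuznetsov and B. V. Fedosov, An asymptotic formula for eigenvalues of a circular membrane, *Differ. Uravn.* 1 (1965).

[11] F. W. J. Olver, The asymptotic expansion of Bessel functions of large order, *Philos. Trans. Roy. Soc. London A* 247 (1954). See also NIST DLMF, §§10.19–10.21.

[12] S. Steinerberger, An amusing sequence of functions, arXiv:1610.04090.

[13] J. D. Vaaler, Some extremal functions in Fourier analysis, *Bull. Amer. Math. Soc.* 12 (1985).

[14] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.
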